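# A Short Proof and a Correction of the Competitive Bound for α-RetroRenting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online partial service hosting, in which a provider facing at most one request per time-slot keeps none, a fraction $\alpha$, or all of a service on a rented edge server. The main theorem of Narayana, Agarwala, Prakash, Karamchandani and Moharir states that their policy $\alpha$-RetroRenting ($\alpha$-RR) has competitive ratio at most

$$\rho_0=4+\frac1M+\max\Big\{\frac1M,\frac{1-g(\alpha)}{M\alpha}\Big\},$$

where $M$ is the fetch cost and $g(\alpha)$ is the cost of a request under partial hosting. We give a short charging proof of this bound when the largest and smallest rents differ by at most one. For every larger spread we show that the theorem, as stated, is false. Our proof gives a corrected bound for all spreads. It also gives $\rho_0$ for arbitrary rents if each announced rent is fed to $\alpha$-RR in instalments of at most one unit. As in the original analysis, the policy may look back to the first slot after its latest switch.

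## 1 Introduction

An application provider can reduce latency by renting space on a server close to its users. Demand and rent both fluctuate, and moving the service to that server is expensive, so the provider must keep deciding how much of the service to leave there. Narayana et al. [1] study this question with three hosting levels. Their policy, $\alpha$-RR, changes level once a change would have paid for itself in hindsight.

Their main result [1, Theorem 2] says that $\alpha$-RR is optimal when rents are high enough, and is $\rho_0$-competitive otherwise. The argument uses thirteen lemmas to describe the offline optimum and how $\alpha$-RR follows it, and then compares costs over three types of nested frames.

We do not need to know how one policy follows the other. We split the service into two layers and count the intervals on which the policies disagree about a layer. Apart from its last slot, each such interval costs $\alpha$-RR at most $M$ extra per unit of service. One count pays for the fetches and one pays for each of the three levels, which gives the constant 4.

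### 1.1 Main Contributions

Let $\Delta=c_{\max}-c_{\min}$ be the spread of the rents. In the model of Sections 2 and 3 we prove the following.

- Both parts of [1, Theorem 2] hold for $\Delta\le1$, with the original constant. The proof has three lemmas, uses no earlier result, and gives an explicit bound for every $\Delta$.
- For every $\Delta>1$ there are parameters for which the ratio of $\alpha$-RR exceeds $\rho_0$. The original statement therefore cannot be proved verbatim, and $\Delta\le 1$ is the weakest condition on the spread alone that makes it true.
- The bound $\rho_0$ holds with no restriction on the spread after a small repair to the policy. The repair changes nothing when all rents are at most one.

### 1.2 Related Work

RetroRenting was introduced for two hosting levels in [2] and extended to three in [1]. Frames determined by the offline optimum are also used in [3] to analyze a related two-level policy. The regret of $\alpha$-RR is studied in [4]. We know of no other proof of [1, Theorem 2], and of no earlier correction.

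Two of our ingredients are standard. Switching when the accumulated loss reaches the switching cost is the break-even rule of ski rental [5]. Splitting a provisioning problem into two-state layers is familiar from work on data centers [6, 7]. Here, however, the layers do not evolve independently, because $\alpha$-RR discards its history whenever either layer changes. Lazy Capacity Provisioning is 3-competitive for convex costs on discrete levels [8], but it sees each cost before acting and does not reset in this way, so that result does not cover $\alpha$-RR.

Our reduction to $\alpha+g(\alpha)\le1$ plays the role of [1, Theorem 1], and our Lemma 1(a) plays the role of [1, Lemmas 6 and 7]. We prove both directly. The count in Lemma 2 is what replaces the frames.

## 2 System Setup

### 2.1 Requests, Rents and Hosting Levels

We use Model 1 of [1]. Slot $t\in\{1,\dots,T\}$ has $x_t\in\{0,1\}$ requests and rent $c_t$, where $0<c_{\min}\le c_t\le c_{\max}$. A policy chooses levels $r_t\in\{0,\alpha,1\}$, where $0<\alpha<1$ and $r_1=0$. At the end of slot $t$, the rent $c_{t+1}$ is announced and then $r_{t+1}$ is chosen.

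### 2.2 Cost Model

A request served at level $a$ costs $g(a)$, where $g(0)=1$, $0<g(\alpha)<1$ and $g(1)=0$. Fetching costs $M>1$ per unit of service, and eviction is free. The total cost is

$$C=\sum_{t=1}^T\big(f_t(r_t)+M(r_{t+1}-r_t)^+\big),\qquad f_t(a)=ac_t+g(a)x_t .$$

### 2.3 Metric and Goal

Let $\alpha$-OPT be an optimal offline policy. The competitive ratio $\rho^{\mathcal P}$ of a policy $\mathcal P$ is the least $\rho$ such that $C^{\mathcal P}\le\rho\, C^{\alpha\text{-OPT}}$ on all finite request and rent sequences.

## 3 The Hosting Policy

A *phase* is a maximal interval of slots on which $\alpha$-RR keeps one level. Suppose that slot $t$ lies in a phase of level $a$. For a level $b\ne a$ and an interval $J$ of this phase ending at $t$, define the *saving*

$$V(b,J)=\sum_{u\in J}\big(f_u(a)-f_u(b)\big)-M|a-b| .$$

Staying at $a$ has saving zero. At the end of slot $t$, $\alpha$-RR takes an option of largest saving. If it moves, we call the chosen interval the *witness* of the move. Ties may be broken arbitrarily, except that level $\alpha$ loses ties when $\alpha+g(\alpha)>1$, in agreement with [1, Theorem 1(b)].

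**Remark 1.** This is Algorithm 1 of [1], with each candidate's cost subtracted from the cost of staying. We allow $J$ to begin at the first slot of the phase, as the proofs of [1, Lemmas 6 and 7] do. The open range for the switching time in the pseudocode would exclude that slot. Our counterexample works under both readings, and under the second one $\rho_0$ fails even for constant rents (Remark 2).

The policy does not use the announced rent $c_{t+1}$. The following variant does.

**$\alpha$-RR with instalments.** When $c_t$ is announced, split slot $t$ into $\lceil c_t\rceil$ sub-slots that share its rent equally, with the request, if any, in the last one. Simulate $\alpha$-RR on the sub-slots, and host in slot $t$ the level that the simulation has in the last sub-slot. This level does not depend on $x_t$, so the policy is online.

## 4 Analytical Results: Adversarial Setting

The proofs are in Appendix A. We begin with the performance guarantee.

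**Theorem 1.** *Let $\Delta=c_{\max}-c_{\min}$ and $\kappa=\max\{1,\,(1-g(\alpha))/\alpha,\,\alpha\Delta\}$.*

*(a) If $c_{\min}\ge1$ and $\alpha c_{\min}+g(\alpha)\ge1$, then $\rho^{\alpha\text{-RR}}=1$.*

*(b) For all parameter values,*

$$\rho^{\alpha\text{-RR}}\le4+\frac{\Delta+\kappa}{M}.$$

*In particular, $\rho^{\alpha\text{-RR}}\le\rho_0$ whenever $\Delta\le1$.*

The bound of 6 in [1, Corollary 3], which assumes $M>(1-g(\alpha))/\alpha$, therefore holds whenever $\Delta\le M$. The next result shows that the dependence on $\Delta$ is real.

**Theorem 2.** *Fix an integer $M\ge2$ and a spread $\Delta\ge1$. For small $\varepsilon>0$, let*

$$\alpha=c_{\min}=\varepsilon,\qquad g(\alpha)=1-\varepsilon-2\varepsilon^2,\qquad c_{\max}=\varepsilon+\Delta .$$

*As $\varepsilon\to0$, we have $\rho^{\alpha\text{-RR}}\to4+(\Delta+1)/M$, whereas $\rho_0\to4+2/M$.*

Thus Theorem 1(b) is asymptotically exact on this family, and [1, Theorem 2(b)] fails for every $\Delta>1$.

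Two steps of the original argument account for the discrepancy. First, it bounds $c_{\max}-c_{\min}$ by $M+1$. A restriction of this kind is made in [2, Remark 2], but is not a hypothesis in [1]. Second, when the optimum fetches the whole service, the argument charges $\alpha$-RR for one waiting period. In fact $\alpha$-RR can wait, move to $\alpha$, discard its history, and wait again. For this reason, assuming $c_{\max}\le M+1$ does not rescue the statement.

Our last result recovers the original constant for all rents.

**Theorem 3.** *For all parameter values, $\alpha$-RR with instalments has competitive ratio at most $\rho_0$.*

## 5 Conclusions

The competitive bound for $\alpha$-RR follows from counting, layer by layer, the intervals on which it disagrees with the optimum. The constant claimed in [1] is valid when the rent spread is at most one, and can fail at every larger spread. Processing announced rents in instalments removes the restriction.

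## Appendix A

For an interval $J$ we write $c(J)=\sum_{t\in J}c_t$, and similarly for other sequences.

### A.1 Proof of Theorem 1

*Proof of Theorem 1(a).* The hypotheses give $f_t(b)\ge x_t=f_t(0)$ for all $b$ and $t$. Staying at level 0 is therefore optimal. Every move from level 0 has negative saving, so $\alpha$-RR stays there. ∎

**Reduction.** For part (b) we may assume $\alpha+g(\alpha)\le1$. Indeed, if $g(\alpha)\ge1-\alpha$, then at a level $a\in\{0,1\}$,

$$V(\alpha,J)\le|\alpha-a|\,V(1-a,J)\le\max\{0,V(1-a,J)\}.$$

So when $g(\alpha)>1-\alpha$, the policy never visits $\alpha$, and its run remains a valid run after $g(\alpha)$ is lowered to $1-\alpha$. This change preserves its cost and $\kappa$, and does not increase the optimal cost.

**Layers.** Level $\alpha$ holds layer 1, and level 1 holds layers 1 and 2. Put

$$w_1=\alpha,\quad w_2=1-\alpha,\qquad k_1=\frac{1-g(\alpha)}{\alpha}\ \ge\ 1\ \ge\ k_2=\frac{g(\alpha)}{1-\alpha}.$$

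Let layer $i$ cost $c_t$ in a slot where it is held, $k_ix_t$ in a slot where it is not, and $M$ per fetch. The cost of any policy is the sum of its two layer costs with weights $w_1,w_2$.

The *loss* of $\alpha$-RR in layer $i$, relative to the opposite choice, is

$$\ell_i(t)=\begin{cases}c_t-k_ix_t&\text{if $\alpha$-RR holds layer $i$ in slot $t$,}\\ k_ix_t-c_t&\text{otherwise.}\end{cases}$$

Summing over the layers that a move to $b$ would switch, we have

$$V(b,J)=\sum_{i\text{ switched}}w_i\big(\ell_i(J)-M\big).\tag{1}$$

At level 0 or 1, call the layer that a move to $\alpha$ would switch *near*, and the other one *far*. Since $k_1\ge k_2$, in every slot

$$\ell_{\rm far}\le\ell_{\rm near}\ \text{ at levels 0 and 1},\qquad \ell_1+\ell_2\le0\ \text{ at level }\alpha.\tag{2}$$

The first lemma restates the policy as a break-even rule.

**Lemma 1.** *(a) If $J$ is an interval within a phase and $\alpha$-RR does not move at the end of $J$, then $\ell_i(J)\le M$ for $i=1,2$.*

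*(b) If a move with witness $W$ switches layer $i$, then $\ell_i(W)\ge M$, and $\ell_i(J)\ge0$ for every suffix $J$ of $W$. In particular, $c(W)\ge M$ for an eviction and $k_ix(W)\ge M$ for a fetch.*

*Proof.* (a) No saving is positive, so (1) gives the claim for each layer that can be switched alone. The far layer is covered by (2).

(b) If one layer is switched, $\ell_i(W)\ge M$ because the saving is nonnegative. If both are, the saving is at least $V(\alpha,W)$, so $\ell_{\rm near}(W)\ge\ell_{\rm far}(W)\ge M$. For a nonempty suffix $J$, part (a) gives $\ell_i(J)=\ell_i(W)-\ell_i(W\setminus J)\ge0$. ∎

Let $F_i,R_i,S_i$ be the fetch, rent and service costs of $\alpha$-OPT in layer $i$. Put $O_i=F_i+R_i+S_i$, so that $C^{\alpha\text{-OPT}}=w_1O_1+w_2O_2$. Let $N_i$ be the number of times $\alpha$-RR fetches layer $i$.

A *mismatch* of layer $i$ is a maximal interval $J$ within a phase on which exactly one of the two policies holds that layer. It is *costly* if $\ell_i(J)>0$. The next lemma is the core of the proof.

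**Lemma 2.** *Fix a layer $i$.*

*(a) $MN_i\le O_i$.*

*(b) The phases of a given level $a$ together contain at most $(F_i+R_i)/M$ costly mismatches of layer $i$ if level $a$ lacks that layer, and at most $(F_i+S_i)/M$ if it holds it.*

*Proof.* (a) Cut time after each fetch of layer $i$ by $\alpha$-RR. Consider a block that ends in such a fetch, other than the first block. It contains the witness of an eviction of layer $i$, followed by the witness of the fetch. Now $\alpha$-OPT holds the layer throughout the first witness, or lacks it throughout the second, or fetches it within the block. In each case it pays at least $M$ in the block, by Lemma 1(b). In the first block it starts without the layer, so one of the last two alternatives applies.

(b) We first note the following.

> (∗) If a costly mismatch $K$ of layer $i$ is a suffix of a phase of level $\alpha$, and the move ending that phase switches the other layer $j$, then its witness lies inside $K$.

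Otherwise $K$ would be a suffix of the witness, and (2) and Lemma 1(b) would give $\ell_i(K)\le-\ell_j(K)\le0$.

Let the costly mismatches at level $a$ be $K_1,K_2,\dots$, with first slots $t_1<t_2<\cdots$. It suffices to find a payment of at least $M$ by $\alpha$-OPT, of the required kind, before $t_1$ and in each interval $[t_n,t_{n+1})$.

*Suppose that level $a$ lacks layer $i$.* Then $\alpha$-OPT holds the layer at every $t_n$, so it fetches it before $t_1$. If it does not fetch it in $[t_n,t_{n+1})$, it holds it throughout. In that case $K_n$ lasts to the end of its phase, and $\alpha$-RR leaves level $a$ and returns by $t_{n+1}$. One of these moves is an eviction. Its witness $W$ lies in $[t_n,t_{n+1})$: this follows from (∗) if the eviction ends the phase of $K_n$, and is immediate if it ends a later phase. So $\alpha$-OPT pays rent $c(W)\ge M$ there.

*Suppose that level $a$ holds layer $i$.* Then $\alpha$-RR fetches the layer before $t_1$. So before $t_1$, $\alpha$-OPT either fetches it too, or pays service cost at least $M$ on the witness. Next, $\alpha$-OPT lacks the layer at $t_n$, so if it does not fetch it in $[t_n,t_{n+1})$, it lacks it throughout. Again $K_n$ lasts to the end of its phase, and $\alpha$-RR leaves level $a$ and returns. On the way it fetches a layer $j\ge i$, since $i=2$ forces $a=1$. As before, the witness $W$ lies in $[t_n,t_{n+1})$. There $\alpha$-OPT pays service cost $k_ix(W)\ge k_jx(W)\ge M$. ∎

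The cost of $\alpha$-RR in layer $i$ is exactly

$$MN_i+R_i+S_i+\sum_J\ell_i(J),$$

where $J$ ranges over the mismatches of layer $i$. Allow $M$ for each costly mismatch, and collect what remains in the *excess*

$$E=\sum_i w_i\sum_J\big(\ell_i(J)-M\big)^+.$$

Layer 1 is held at two of the three levels and layer 2 at one. By Lemma 2, their costs without the excess are at most

$$\begin{aligned}O_1+R_1+S_1+(F_1+R_1)+2(F_1+S_1)&=4O_1-R_1,\\ O_2+R_2+S_2+2(F_2+R_2)+(F_2+S_2)&=4O_2-S_2.\end{aligned}$$

Hence

$$C^{\alpha\text{-RR}}\le4\,C^{\alpha\text{-OPT}}-(w_1R_1+w_2S_2)+E.\tag{3}$$

Excess arises only in the last slot before a move. The final lemma bounds it, which determines the term of order $1/M$.

**Lemma 3.** $E\le w_1R_1+w_2S_2+(\Delta+\kappa)(w_1N_1+w_2N_2)$.

*Proof.* Give $\alpha$-RR an allowance of $w_i(k_i-c_{\min})$ for each fetch of layer $i$, and of $w_i(c_{\max}+\kappa-k_i)\ge w_ic_{\max}$ for each eviction. There are at most $N_i$ evictions, so the allowances total at most $(\Delta+\kappa)(w_1N_1+w_2N_2)$.

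Consider a phase that ends at slot $t$ with a move of saving $\sigma$ and allowance $A$. Let $B$ be the part of $w_1R_1+w_2S_2$ incurred in this phase. Let $J_i$ be the mismatch of layer $i$ containing $t$, empty if there is none, and put $e_i=(\ell_i(J_i)-M)^+$. By Lemma 1(a), only such mismatches contribute to $E$, so it suffices to show

$$w_1e_1+w_2e_2\le A+B.\tag{4}$$

Lemma 1(a) gives $\ell_i(J)-M\le\ell_i(t)$ for every nonempty suffix $J$ of the phase. In particular $e_i\le\ell_i(t)^+$. A switched layer has $\ell_i(t)\ge0$ by Lemma 1(b). Therefore

$$\max\Big\{\sigma,\sum_{i\text{ switched}}w_ie_i\Big\}\le\sum_{i\text{ switched}}w_i\ell_i(t)\le A.\tag{5}$$

This proves (4) unless an unswitched layer has $e_i>0$. At level $\alpha$ that is impossible, since the unswitched layer has $\ell_i(t)\le 0$ by (2). Two cases remain.

*Case 1: the move is $0\to\alpha$ and $e_2>0$.* If $\alpha$-OPT lacks layer 2 at some request of the phase, then $B\ge w_2k_2\ge w_2e_2$, and (5) gives (4). Assume that it does not.

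We have $J_2\subseteq J_1$, and we claim that $G=J_1\setminus J_2$ satisfies $\ell_1(G)\le0$. If $\alpha$-OPT is at level $\alpha$ throughout $G$, then $G$ has no request and the claim is clear. Otherwise $G$ ends with a request-free interval $H$ on which $\alpha$-OPT is at level $\alpha$, with level 1 immediately before and after. Optimality gives $c(H)\ge M$, so $\ell_1(G)=\ell_1(G\setminus H)-c(H)\le0$ by Lemma 1(a).

Thus $\ell_1(J_1)\le\ell_1(J_2)$. Since also $\ell_1(J_2)\ge\ell_2(J_2)>M$, we obtain $w_1e_1+w_2e_2\le V(1,J_2)\le\sigma\le A$.

*Case 2: the move is $1\to\alpha$ and $e_1>0$.* Now $J_1\subseteq J_2$. Put $G=J_2\setminus J_1$. If $G$ has no request, then $\ell_2(J_2)\ge\ell_1(J_2)\ge\ell_1(J_1)>M$, so $w_1e_1+w_2e_2\le V(0,J_2)\le\sigma\le A$.

Otherwise $\alpha$-OPT lacks layer 2 at a request in $G$, and it holds layer 1 in the last slot of $G$. Hence $B\ge w_2k_2+\alpha c_{\min}$. By (1), (2) and (5), $e_1\le V(0,J_1)\le\sigma\le w_2c_{\max}$. Using $\alpha\Delta\le\kappa$, we get

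$$w_1e_1+w_2e_2\le\alpha w_2(c_{\min}+\Delta)+w_2c_{\max}\le\alpha c_{\min}+w_2(\kappa+c_{\max})\le A+B.\qquad∎$$

*Proof of Theorem 1(b).* By (3), Lemma 3 and Lemma 2(a),

$$C^{\alpha\text{-RR}}\le4\,C^{\alpha\text{-OPT}}+(\Delta+\kappa)(w_1N_1+w_2N_2)\le\Big(4+\frac{\Delta+\kappa}{M}\Big)C^{\alpha\text{-OPT}}.$$

If $\Delta\le1$, then $\kappa=\max\{1,(1-g(\alpha))/\alpha\}$, and the factor is at most $\rho_0$. ∎

### A.2 Proof of Theorem 2

Call a slot *idle* if it has no request. Consider the following input:

1. one idle slot and then $M$ requests, all at rent $\varepsilon$;
2. one idle slot and then $M+1$ requests, all at rent $\varepsilon$;
3. $M$ idle slots at rent $1-\varepsilon$, and then one idle slot at rent $c_{\max}$.

In a slot with a request, a missing layer 1 loses $k_1-\varepsilon=1+\varepsilon$. A missing layer 2 loses $k_2-\varepsilon$, which is less than 1 and tends to 1. So for small $\varepsilon$, formula (1) shows that $\alpha$-RR moves to level $\alpha$ exactly at the end of part 1, and to level 1 exactly at the end of part 2. It is still at level 1 in the final slot, because $M(1-\varepsilon)<M$. These decisions do not depend on tie-breaking, and neither witness contains the first slot of its phase.

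Adding its service costs, its fetch costs and its rent in part 3 gives

$$C^{\alpha\text{-RR}}\ge M+(M+1)g(\alpha)+M+M(1-\varepsilon)+c_{\max}\longrightarrow4M+1+\Delta .$$

Hosting the whole service from slot 2 to the end of part 2 costs $M+(2M+2)\varepsilon\to M$. This proves the lower bound on the limit. Since $\kappa\to1$, Theorem 1(b) gives the matching upper bound. Finally $k_1\to1$, so $\rho_0\to4+2/M$. ∎

For example, $M=\Delta=2$ and $\varepsilon=0.01$ give a ratio above $10.95/2.06>5.3$, while $\rho_0=5.01$ and $c_{\max}<M+1$.

**Remark 2.** Suppose that witnesses may not contain the first slot of a phase. Keep $\alpha$ and $g(\alpha)$ as above, and take the constant rent $\varepsilon$, with $M/\varepsilon$ not an integer. Repeat many times a cycle of $2M+3$ requests followed by idle slots until the policy evicts. The policy now waits for $M+1$ requests at level 0 and $M+2$ at level $\alpha$, and pays rent at least $M$ before it returns to level 0. As $\varepsilon\to0$, its cost per cycle tends to $4M+3$, while hosting only during the requests costs $M+o(1)$. So under this reading $\rho_0$ fails even for $\Delta=0$.

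### A.3 Proof of Theorem 3

The rents of the sub-slots lie in $[\min\{c_{\min},1/2\},\,1]$. By Theorem 1(b), the simulation costs at most $\rho_0$ times the optimum of the split input. That optimum is at most the original one, because any schedule can be copied onto the sub-slots at the same cost.

It remains to compare the real policy with the simulation. By Lemma 1(b), a fetch of layer $i$ at the end of a sub-slot $u$ requires $k_ix_u-c_u\ge0$, and hence a request. So the simulated level does not rise between the first and last sub-slots of a slot, and the real rent is at most the simulated rent. The service costs are equal. The real levels form a subsequence of the simulated levels, so the real fetch cost is no larger either. ∎
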